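# Estimating the mixing proportions over ℓ₁-balls in finite mixture Gaussian regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a well-specified mixture of a known number of Gaussian regressions, with $p$ covariates and $n$ fixed design points. The parameters are bounded and the components are separated, but nothing is assumed about sparsity or about the Gram matrix. Normalize the design by the root mean square of the sup-norms of its rows, let $R\ge1$ bound the $\ell_1$-norm of the coefficients, and put $\delta=R\sqrt{\ln(2p+1)/n}$. For the mixing proportions, an $\ell_1$-oracle inequality yields the rate $\delta^{1/2}$, up to logarithms. We construct, by exhaustive search and without knowing $R$, an estimator with risk of order at most $n^{-1/2}+\delta^2\ln(\mathrm e+1/\delta)$. It gives confidence intervals of length $O(n^{-1/2})$ when $R^2\ln(2p+1)\ln n=o(\sqrt n)$. If the model allows equal variances, $p\ge n^2$, $R$ exceeds a constant and $\delta\le1$, this rate is minimax on the worst design up to its last logarithm. That logarithm is also sharp when $R\le(n/\ln(2p+1))^{1/4-\epsilon}$. On a narrower range of $(n,p,R)$, the worst-case minimax rate is $\delta$ for the variances, and also for the proportions if only the columns of the design are normalized.

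**Mathematics Subject Classification.** 62H30, 62J07, 62C20.

**Keywords and phrases.** Mixture of Gaussian regressions, mixing proportions, $\ell_1$-balls, minimax rates, higher-order orthogonality.

## 1. Introduction

High-dimensional linear regression offers two kinds of guarantees for the Lasso [15]. Fast rates rest on sparsity and on eigenvalue conditions for the design. Slow rates only involve the $\ell_1$-norm $R$ of the coefficients: for any normalized design, the squared prediction error is at most of order

$$\delta=R\sqrt{\frac{\ln(2p+1)}{n}}$$

(see [9]), and this order cannot be improved in general [12]. The noise variance can also be estimated at the rate $\delta$ [20]. Since $\delta$ is much larger than $n^{-1/2}$, these results give no parametric inference.

For heterogeneous data, Städler *et al.* [14] studied an $\ell_1$-penalized likelihood estimator in a finite mixture of Gaussian regressions and obtained fast rates under sparsity, eigenvalue and margin conditions. Meynet [10] gave the slow-rate counterpart, an $\ell_1$-oracle inequality bounding the Kullback–Leibler risk by $\delta$ up to logarithms. Devijver [3] extended it to multivariate responses, and van de Geer [16] refined the choice of the regularization parameter. Zhang *et al.* [21] constructed confidence intervals for the regression coefficients, with two sparse components and a well-conditioned Gaussian design. For fixed $p$, see Khalili *et al.* [6] and the references there.

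A mixture has one parameter with no analogue in linear regression, namely the vector of mixing proportions. It keeps its meaning when the covariates are so correlated that the coefficients cannot be identified. It is thus natural to ask how well it can be estimated on the $\ell_1$-balls of [10], with no condition on the Gram matrix. We know of no earlier study of this question. For separated components, a Kullback–Leibler bound of order $\delta$ gives the rate $\delta^{1/2}$. A first-order bias correction leaves a quadratic remainder, which suggests the rate $\delta$, as for a variance.

In this paper, we show that one can do much better. For bounded parameters and separated components, and for every design, the proportions can be estimated at the rate

$$\frac1{\sqrt n}+\delta^2\ln\Big(\mathrm e+\frac1\delta\Big).\tag{1.1}$$

Here the design is normalized by the quantity $\|x\|_{\max,n}$ of [10], which is larger than the usual column norm. This choice turns out to be essential. On the ranges of $(n,p,R)$ stated in Section 3.2, and provided the model allows equal variances, we prove three lower bounds. The rate (1.1) is optimal up to its logarithm, and the logarithm is needed for small radii. The variances cannot be estimated faster than $\delta$. Under column normalization, neither can the proportions.

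Our estimator has two steps. The second uses estimating functions that are orthogonal to the nuisance parameters to a high order, with sample splitting. This idea comes from Waterman and Lindsay [17], Mackey *et al.* [8] and Bonhomme *et al.* [1]. A mean square bound on the first step is not enough to exploit it, since such a bound allows errors of order one at a fraction $\delta$ of the design points. We therefore build a first step whose fifth-power error is of order $\delta^2\ln(\mathrm e+1/\delta)$. Like the Dantzig selector [2], it minimizes the $\ell_1$-norm under constraints. The constraints are tests of Yatracos' type [19], performed at all scales. The lower bounds for the proportions come from exchanging the means of two components at a few hidden design points.

Section 2 describes the framework and Section 3 states the results. The upper bound is proved in Section 4 and the lower bounds in Section 5. The proofs of the lemmas are gathered in Section 6.

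## 2. Notations and framework

### 2.1. The models

The number of components $K\ge2$ is fixed and known. Let $\varphi(\cdot\,;m,v)$ be the Gaussian density with mean $m$ and variance $v$. For $\theta=(m_k,v_k,\pi_k)_{k\le K}$, where $\pi$ is a probability vector, put

$$f_\theta=\sum_{k=1}^K\pi_k\,\varphi(\cdot\,;m_k,v_k).$$

We write $|\theta-\theta'|$ for the sup-norm distance, and $\theta^\tau=(m_{\tau(k)},v_{\tau(k)},\pi_{\tau(k)})_k$ for a permutation $\tau$. The total variation distance is $\mathrm{TV}(f,f')=\frac12\int|f-f'|$.

The design points $x_1,\dots,x_n\in\mathbb R^p$ are deterministic and not all zero, and $n\ge2$. For $\psi=(\mu_k,v_k,\pi_k)_{k\le K}$ with $\mu_k\in\mathbb R^p$, put

$$\psi(x)=(\mu_k^Tx,v_k,\pi_k)_{k\le K},\qquad|\psi|_1=\sum_{k=1}^K\|\mu_k\|_1.$$

We observe independent variables $Y_1,\dots,Y_n$, where $Y_i$ has density $f_{\psi_0(x_i)}$. The two norms of the design that we compare are

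$$\|x\|_{\max,n}^2=\frac1n\sum_{i=1}^n\max_{j\le p}x_{ij}^2,\qquad\|x\|_{\mathrm{col},n}^2=\max_{j\le p}\frac1n\sum_{i=1}^nx_{ij}^2\le\|x\|^2_{\max,n}.$$

Throughout, $\Lambda=\ln(2p+1)$ and $\delta_R=R\sqrt{\Lambda/n}$.

### 2.2. Boundedness and separation assumptions

Fix positive constants $A_\mu,a_\sigma,A_\sigma,a_\pi$ and $\Delta\le1$. Let $\Theta$ be the compact set of $\theta$ such that

$$|m_k|\le A_\mu,\qquad a_\sigma^2\le v_k\le A_\sigma^2,\qquad\pi_k\ge a_\pi\qquad(k\le K),$$

and put $\mathrm{sep}(\theta)=\min_{k\ne l}\max(|m_k-m_l|,|v_k-v_l|)$. Let $\Psi$ be the set of $\psi$ such that $\psi(x_i)\in\Theta$ for all $i$ and

* **(S1)** $\max(|\pi_k-\pi_l|,|v_k-v_l|)\ge\Delta$ for all $k\ne l$;
* **(S2)** $\mathrm{sep}(\psi(x_i))\ge\Delta$ for at least $\Delta n$ indices $i$.

The bounds are of the kind used in [10], imposed at the design points only. Condition (S2) lets the regression functions cross, or even coincide on a large part of the design. Condition (S1) allows the labels at different design points to be matched, and it cannot simply be dropped (see Remark 5.4). Both conditions hold automatically if the variances are pairwise $\Delta$ apart.

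The letters $c,C$ denote positive constants, which may change from line to line and depend only on $K$ and the five constants above.

## 3. Rates for the proportions and the variances

### 3.1. An upper bound for every design

**Theorem 3.1.** *There exist randomized estimators $\widehat\pi,\widehat v$, depending only on the data, the design and the constants of Section 2.2, with the following property. Let $\psi_0\in\Psi$ and*

$$\delta=\big(1\vee\|x\|_{\max,n}|\psi_0|_1\big)\sqrt{\Lambda/n},\qquad\delta_{\mathrm{col}}=\big(1\vee\|x\|_{\mathrm{col},n}|\psi_0|_1\big)\sqrt{\Lambda/n}.$$

*Then, for some random permutation $\tau$,*

$$\mathbb E\max_k|\widehat\pi_k-\pi_{0,\tau(k)}|\le C\Big(\frac1{\sqrt n}+\min\Big\{\delta^2\ln\Big(\mathrm e+\frac1\delta\Big),\ \delta_{\mathrm{col}}\Big\}\Big),\tag{3.1}$$

$$\mathbb E\max_k|\widehat v_k-v_{0,\tau(k)}|\le C\,\delta_{\mathrm{col}}.\tag{3.2}$$

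*Moreover, there are statistics $0<\widehat s_k\le C/\sqrt n$ such that*

$$(\widehat\pi_k-\pi_{0,\tau(k)})/\widehat s_k\longrightarrow\mathcal N(0,1)\tag{3.3}$$

*in distribution along every sequence of $(n,p,x,\psi_0)$ for which $\sqrt n\,\delta^2\ln(\mathrm e+1/\delta)\to0$.*

**Remark 3.2.** The estimator requires an exhaustive search. We claim neither a polynomial running time nor an optimal asymptotic variance, and the constants are not explicit.

Let us compare Theorem 3.1 with what an oracle inequality gives. By (S2), Lemma 4.2 below and Pinsker's inequality, the squared error on the proportions of any bounded fit is at most $C$ times its average Kullback–Leibler loss. For bounded $\|x\|_{\max,n}|\psi_0|_1$ and polynomial $p$, an $\ell_1$-oracle inequality thus yields $n^{-1/4}$ up to logarithms, whereas (3.1) yields $n^{-1/2}$.

The theorem also applies to sparse models. Suppose that the covariates are bounded and that the $\mu_k$ have at most $s\ge1$ nonzero entries and bounded Euclidean norms. Then $\delta^2=O(s\Lambda/n)$, so (3.3) holds when $s\Lambda\ln n=o(\sqrt n)$, with no eigenvalue condition.

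### 3.2. Lower bounds

Define the minimax risk

$$\mathcal R_\pi(x,R)=\inf_{\widehat\pi}\ \sup_{\psi\in\Psi,\ |\psi|_1\le R}\mathbb E_\psi\min_\tau\max_k|\widehat\pi_k-\pi_{\tau(k)}|,$$

and define $\mathcal R_v(x,R)$ likewise for the variances. We assume that the model allows equal variances:

* **(N)** there is $\theta^*\in\Theta$, satisfying the inequalities that define $\Theta$ strictly, with a common variance $v^*$ and with $|m_k^*-m_l^*|>\Delta$, $|\pi_k^*-\pi_l^*|>\Delta$ for $k\ne l$.

This holds if $Ka_\pi<1$, $a_\sigma<A_\sigma$ and $\Delta$ is small enough. In the lower bounds, the constants $c,C,n_0,R_0$ may also depend on $\theta^*$.

**Theorem 3.3.** *Assume (N). Let $n\ge n_0$, $p\ge n^2$, $R\ge R_0$ and $\delta_R\le1$. There is a design with entries $\pm1$ such that*

$$\mathcal R_\pi(x,R)\ge c\Big(\frac1{\sqrt n}+\delta_R^2\ln\Big(\mathrm e+\frac1{R\delta_R}\Big)\Big).$$

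In this range, the parametric rate is therefore out of reach on some designs when $R^2\Lambda/\sqrt n\to\infty$. If in addition $R\le(n/\Lambda)^{1/4-\epsilon}$ for some $\epsilon\in(0,1/4)$, then $R\delta_R\le\delta_R^{4\epsilon}$. Theorems 3.1 and 3.3 then give

$$\sup_{\|x\|_{\max,n}\le1}\mathcal R_\pi(x,R)\asymp\frac1{\sqrt n}+\delta_R^2\ln\Big(\mathrm e+\frac1{\delta_R}\Big),$$

with constants depending also on $\epsilon$. For instance, if $R\ge R_0$ is fixed and $\ln p\asymp n^{a}$ with $1/2<a<1$, the exact rate is $n^{a-1}\ln n$. For larger radii, our bounds may differ by a logarithmic factor, and we leave this gap open.

**Theorem 3.4.** *Assume (N). Let $n\ge n_0$, $n^4\le p\le\mathrm e^{\sqrt n}$, $R\ge R_0$ and $\delta_R\le1/\ln n$.*

1. *There is a design with entries $\pm1$ such that $\mathcal R_v(x,R)\ge c\,\delta_R$.*
2. *There is a design with $\|x\|_{\mathrm{col},n}=1$ such that $\mathcal R_\pi(x,R)\ge c\,\delta_R$.*

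Both bounds match Theorem 3.1 up to constants. Thus the improvement from $\delta$ to $\delta^2$ fails for the variances, and it fails if $\|x\|_{\max,n}$ is replaced by the column norm.

## 4. Proof of Theorem 3.1

### 4.1. The estimator and the main intermediate results

Put $\Theta_{\mathrm{sep}}=\{\theta\in\Theta:\mathrm{sep}(\theta)\ge\Delta/2\}$. The first lemma provides the estimating functions. The second is a standard inverse bound for exactly fitted mixtures (see [4]).

**Lemma 4.1.** *For $\theta\in\Theta_{\mathrm{sep}}$ and $k\le K$, there are functions $g_{\theta,k},\bar g_{\theta,k}:\mathbb R\to[-C,C]$ such that, for all $\theta'\in\Theta$,*

$$\Big|\int g_{\theta,k}f_{\theta'}-\pi_k'\Big|\le C|\theta-\theta'|^5,\qquad\Big|\int\bar g_{\theta,k}f_{\theta'}-v_k'\Big|\le C|\theta-\theta'|^2.$$

*The variance $V_k(\theta)$ of $g_{\theta,k}$ under $f_\theta$ is at least $a_\pi^2$.*

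**Lemma 4.2.** *For $\theta\in\Theta_{\mathrm{sep}}$ and $\theta'\in\Theta$, we have $\min_\tau|\theta-\theta'^{\,\tau}|\le C\,\mathrm{TV}(f_\theta,f_{\theta'})$.*

We set aside the rows of large norm by putting

$$I=\Big\{i:\max_j|x_{ij}|\le\sqrt{2/\Delta}\,\|x\|_{\max,n}\Big\}.$$

By Markov's inequality, at most $\Delta n/2$ indices lie outside $I$. An *array* is an $n$-tuple $u=(u_1,\dots,u_n)$ of densities on $\mathbb R$. For $r\ge1$, let

$$H_r=r^2\Lambda\ln\Big(\mathrm e+\frac n{r^2\Lambda}\Big).$$

Since $z\mapsto z\ln(\mathrm e+n/z)$ is increasing, $H_r\ge\ln(\mathrm e+n)$. The next lemma is an instance of Maurey's method [11]. Its second part uses the variant familiar from margin bounds [13, 22].

**Lemma 4.3.** *Let $r\ge1$ and $0<t\le1$.*

*(a) There is a set of at most $\exp(Cr^2\Lambda/t^2)$ arrays which contains, for each $\psi\in\Psi$ with $\|x\|_{\mathrm{col},n}|\psi|_1\le r$, an array $u$ with $\sum_i\mathrm{TV}(u_i,f_{\psi(x_i)})^2\le nt^2$.*

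*(b) There is a set of at most $\exp(CH_r/t^2)$ arrays which contains, for each $\psi\in\Psi$ with $\|x\|_{\max,n}|\psi|_1\le r$, an array $u$ with $\#\{i\in I:\mathrm{TV}(u_i,f_{\psi(x_i)})>t\}\le r^2\Lambda$.*

**First step.** For $r\in\{1,\dots,n\}$, let $U_{r,0}$ be the set in (a) with $t=1\wedge\delta_r^{1/2}$. For $1\le j\le n$, let $U_{r,j}$ be the set in (b) with $t=2^{-j}/8$. Put $L_{r,j}=\ln|U_{r,j}|+2\ln(2n)$.

A *test* consists of such indices $r,j$ and two arrays $u,u'\in U_{r,j}$. With it we associate

$$D_i=\mathrm{TV}(u_i,u_i'),\qquad B_i=\{u_i>u_i'\},\qquad a_i=\begin{cases}D_i&\text{if }j=0,\\ \mathbf 1\{i\in I,\ D_i>2^{-j}\}&\text{if }j\ge1.\end{cases}$$

Draw independent Bernoulli$(1/2)$ variables $\varepsilon_1,\dots,\varepsilon_n$, independently of the data. We say that $\psi\in\Psi$ is *accepted* if, for every test,

$$\Big|\sum_{i=1}^n\varepsilon_ia_i\Big(\mathbf 1\{Y_i\in B_i\}-\int_{B_i}f_{\psi(x_i)}\Big)\Big|\le\sqrt{L_{r,j}}\,\|a\|_2.\tag{4.1}$$

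Let $\widetilde\psi$ minimize $|\psi|_1$ among accepted parameters, or be a fixed element of $\Psi$ if there are none. The minimum is attained, since the accepted set is closed and $|\cdot|_1$ has compact sublevel sets in $\Psi$. The data enter through finitely many indicators, so $\widetilde\psi$ can be chosen measurable with respect to the $\sigma$-field $\mathcal F$ generated by $(\varepsilon_i,\varepsilon_iY_i)_{i\le n}$. Write

$$\theta_i=\psi_0(x_i),\qquad\widetilde\theta_i=\widetilde\psi(x_i),\qquad d_i=\mathrm{TV}(f_{\widetilde\theta_i},f_{\theta_i}).$$

**Proposition 4.4.** *With probability at least $1-1/n$,*

$$\frac1n\sum_{i=1}^nd_i^2\le C\delta_{\mathrm{col}},\qquad\frac1n\sum_{i\in I}d_i^5\le C\delta^2\ln(\mathrm e+1/\delta).\tag{4.2}$$

These sums include the design points whose responses were not used in the first step.

**Second step.** Let $J=\{i\in I:\varepsilon_i=0,\ \widetilde\theta_i\in\Theta_{\mathrm{sep}}\}$. If $|J|\ge\Delta n/10$, put

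$$\widehat\pi_k=\frac1{|J|}\sum_{i\in J}g_{\widetilde\theta_i,k}(Y_i),\qquad\widehat v_k=\frac1{|J|}\sum_{i\in J}\bar g_{\widetilde\theta_i,k}(Y_i),\qquad\widehat s_k^{\,2}=\frac1{|J|^2}\sum_{i\in J}V_k(\widetilde\theta_i).$$

Otherwise put $\widehat\pi=\widetilde\pi$, $\widehat v=\widetilde v$ and $\widehat s_k=n^{-1/2}$. In both cases the estimators are bounded by $C$, and $c/n\le\widehat s_k^{\,2}\le C/n$.

### 4.2. Proofs

#### 4.2.1. Proof of Proposition 4.4

Fix a test and write $L=L_{r,j}$. By Hoeffding's inequality conditionally on $\varepsilon$, the parameter $\psi_0$ violates (4.1) with probability at most $2\mathrm e^{-2L}$. Since $D_i\le1$, the same inequality shows that

$$\sum_i\varepsilon_ia_iD_i\ge\frac12\sum_ia_iD_i-\sqrt L\,\|a\|_2\tag{4.3}$$

fails with probability at most $\mathrm e^{-2L}$. Summed over all tests, these probabilities are at most $3n(n+1)/(2n)^4\le1/n$. We work on the event where no failure occurs. There, $\psi_0$ and $\widetilde\psi$ are both accepted and $|\widetilde\psi|_1\le|\psi_0|_1$.

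For any test, put $\alpha_i=\mathrm{TV}(u_i,f_{\widetilde\theta_i})+\mathrm{TV}(u_i',f_{\theta_i})$. Then

$$d_i\le D_i+\alpha_i,\qquad\int_{B_i}(f_{\widetilde\theta_i}-f_{\theta_i})\ge D_i-\alpha_i.$$

Applying (4.1) to both parameters gives $\sum_i\varepsilon_ia_i(D_i-\alpha_i)\le2\sqrt L\|a\|_2$. With (4.3), this yields

$$\sum_ia_iD_i\le6\sqrt L\,\|a\|_2+2\sum_ia_i\alpha_i.\tag{4.4}$$

*The mean square.* Since $d_i\le1$, we may assume $\delta_{\mathrm{col}}\le1$. Take $r=\lceil1\vee\|x\|_{\mathrm{col},n}|\psi_0|_1\rceil\le n$ and $j=0$, so that $\delta_r\le2\delta_{\mathrm{col}}\le2$. Choose $u,u'$ approximating $\widetilde\psi,\psi_0$ as in Lemma 4.3(a). Then $\|\alpha\|_2^2\le4n\delta_r$. Also $L\le Cn\delta_r$, because $n\delta_r\ge\sqrt n$. As $a=D$, inequality (4.4) and the Cauchy–Schwarz inequality give $\|D\|_2\le6\sqrt L+2\|\alpha\|_2$. Hence $\|d\|_2^2\le Cn\delta_{\mathrm{col}}$.

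*The fifth power.* We may assume $\delta\le1$. Take $r=\lceil1\vee\|x\|_{\max,n}|\psi_0|_1\rceil\le n$, so that $H_r\le Cn\delta^2\ln(\mathrm e+1/\delta)$. Fix $1\le j\le n$ and $t=2^{-j}$, and choose $u,u'\in U_{r,j}$ approximating $\widetilde\psi,\psi_0$ as in Lemma 4.3(b). Then $L\le CH_r/t^2$. Moreover $\alpha_i\le t/4$ on $I\setminus E$, for a set $E$ with $|E|\le2H_r$, and $\alpha_i\le2$ everywhere. With $S=\{i\in I:D_i>t\}$, inequality (4.4) gives

$$t|S|\le6\sqrt{L|S|}+\tfrac12t|S|+4|E|.$$

Thus $|S|\le C(L/t^2+|E|/t)$. An index $i\in I$ with $d_i>2t$ belongs to $S\cup E$, so

$$\#\{i\in I:d_i>2^{1-j}\}\le C\,2^{4j}H_r\qquad(1\le j\le n).$$

Grouping the indices according to the interval $(2^{1-j},2^{2-j}]$ that contains $d_i$, we obtain

$$\sum_{i\in I}d_i^5\le n2^{5-5n}+CH_r\sum_{j=2}^n2^{10-5j}\,2^{4j}\le CH_r.\qquad\square$$

#### 4.2.2. Proof of Theorem 3.1

We may assume that $\delta_{\mathrm{col}}$ is below a small constant. Otherwise (3.1) and (3.2) follow from the boundedness of the estimators, since $\delta\ge\delta_{\mathrm{col}}$. The condition for (3.3) forces $\delta\to0$ and $n\to\infty$, because $\delta\ge n^{-1/2}$.

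*The size of $J$.* The deterministic set $I_0=\{i\in I:\mathrm{sep}(\theta_i)\ge\Delta\}$ has at least $\Delta n/2$ elements. With probability at least $1-\mathrm e^{-cn}$, at least $\Delta n/5$ of them have $\varepsilon_i=0$. For $i\in I_0$, Lemma 4.2 gives $\mathrm{sep}(\widetilde\theta_i)\ge\Delta-Cd_i$. Under (4.2), the number of $i\in I_0$ with $\widetilde\theta_i\notin\Theta_{\mathrm{sep}}$ is therefore at most $Cn\delta_{\mathrm{col}}\le\Delta n/10$. So the $\mathcal F$-measurable event

$$\mathcal T=\{\text{(4.2) holds and }|J|\ge\Delta n/10\}$$

has probability at least $1-C/n$. Its complement contributes at most $C/n$ to the risks.

*Matching the labels.* Let $\tau$ minimize the sup-norm distance between $(\widetilde v_k,\widetilde\pi_k)_k$ and $(v_{0,\tau(k)},\pi_{0,\tau(k)})_k$, with ties broken in a fixed way. It is $\mathcal F$-measurable. For $i\in J$, Lemma 4.2 provides $\tau_i$ with $|\widetilde\theta_i-\theta_i^{\tau_i}|\le C_1d_i$.

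If $C_1d_i<\Delta/2$, then for each $k$ the pairs $(v_{0,l},\pi_{0,l})$ with $l=\tau(k)$ and $l=\tau_i(k)$ are less than $\Delta$ apart. Hence $\tau_i=\tau$ by (S1). If $C_1d_i\ge\Delta/2$, then the diameter of $\Theta$ is at most $Cd_i$. In both cases,

$$|\widetilde\theta_i-\theta_i^\tau|\le Cd_i\qquad(i\in J).$$

*Bias and variance.* Given $\mathcal F$, the $Y_i$ with $i\in J$ are independent with densities $f_{\theta_i^\tau}$. On $\mathcal T$, Lemma 4.1 gives

$$\big|\mathbb E[\widehat\pi_k|\mathcal F]-\pi_{0,\tau(k)}\big|\le\frac Cn\sum_{i\in I}d_i^5,\qquad\big|\mathbb E[\widehat v_k|\mathcal F]-v_{0,\tau(k)}\big|\le\frac Cn\sum_{i\in I}d_i^2,$$

and both conditional variances are at most $C/n$. Since $d_i^5\le d_i^2$ and $\delta_{\mathrm{col}}\ge n^{-1/2}$, inequalities (3.1) and (3.2) follow from (4.2).

*Asymptotic normality.* On $\mathcal T$, the boundedness of the $g_{\theta,k}$ gives

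$$\big|\mathrm{Var}(\widehat\pi_k|\mathcal F)-\widehat s_k^{\,2}\big|\le\frac C{n^2}\sum_id_i\le\frac{C\sqrt{\delta_{\mathrm{col}}}}n=o(\widehat s_k^{\,2}).$$

The conditional bias is $o(n^{-1/2})$, uniformly on $\mathcal T$. The Berry–Esseen theorem for independent bounded variables, applied conditionally on $\mathcal F$, now gives (3.3). $\square$

## 5. Proofs of Theorems 3.3 and 3.4

### 5.1. Three tools

The first tool is Le Cam's method. The second is the second-moment form of Wyner's soft covering argument [18]; related computations for sparse regression appear in [5]. The third is a published result on random polytopes.

**Lemma 5.1.** *Let $Q_0$ be the law of the data under a parameter in $\Psi_R=\{\psi\in\Psi:|\psi|_1\le R\}$. Let $Q_1$ be their marginal law under a prior that gives mass $\rho$ to the complement of $\Psi_R$. Suppose that the proportions are constant under the prior, at sup-norm distance $\omega$, up to permutations, from those of the first parameter. Then*

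$$\mathcal R_\pi(x,R)\ge\frac\omega4\big(1-\mathrm{TV}(Q_0,Q_1)-\rho\big).$$

*The same holds for the variances.*

**Lemma 5.2.** *Let $P_1,\dots,P_q$ be i.i.d. random probability measures with mean $\bar P$, dominated by a fixed probability measure $\nu$. Then*

$$\mathbb E\,\mathrm{TV}\Big(\frac1q\sum_{s=1}^qP_s,\bar P\Big)\le\Big(\frac1q\,\mathbb E\int\Big(\frac{\mathrm dP_1}{\mathrm d\nu}\Big)^2\mathrm d\nu\Big)^{1/2}.$$

**Lemma 5.3** (see Thm. 4.2 in [7])**.** *There is an absolute constant $C_0$ such that, whenever $C_0n\le p'\le2^n$, some matrix $W\in\{-1,1\}^{n\times p'}$ has the following property. Every $z\in\mathbb R^n$ can be written as $W\beta$ with*

$$\|\beta\|_1\le C_0\max\Big(\|z\|_\infty,\ \frac{\|z\|_2}{\sqrt{\ln(p'/n)}}\Big).$$

In this section $\delta=\delta_R$. We first fix a small constant $\eta>0$, and then take $R_0\ge2$ and $n_0$ large. In every design $X$, the first column and all unused columns consist of ones. We write $\iota$ for the first basis vector of $\mathbb R^p$.

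### 5.2. Exchanging two means

Relabel the components so that $\pi_1^*>\pi_2^*$. Suppose that $\xi=X\beta$ belongs to $\{0,1\}^n$. Define $\psi_\beta$ by the proportions $\pi^*$, the common variance $v^*$ and

$$\mu_1=m_1^*\iota+(m_2^*-m_1^*)\beta,\qquad\mu_2=m_2^*\iota+(m_1^*-m_2^*)\beta,\qquad\mu_k=m_k^*\iota\quad(k\ge3).$$

The first two means are exchanged exactly where $\xi_i=1$. Hence $\psi_\beta\in\Psi$, and

$$|\psi_\beta|_1\le C(1+\|\beta\|_1).\tag{5.1}$$

For small $w>0$, the *null parameter* has $\mu_k=m_k^*\iota$, common variance $v^*$ and proportions

$$\pi^*-w(\pi_1^*-\pi_2^*)(1,-1,0,\dots,0).$$

It belongs to $\Psi_R$, and its proportions are at distance at least $\Delta w$ from $\pi^*$, up to permutations. Under it, the data have the same law as if the $\xi_i$ were i.i.d. Bernoulli$(w)$.

We can reduce the comparison to binary data. Put $\gamma=2\pi_2^*/(\pi_1^*+\pi_2^*)\in(0,1)$. Independently for each $i$, let $Z_i$ be a fair coin with probability $\gamma$, and let $Z_i=\xi_i$ otherwise. Draw $Y_i$ from $\mathcal N(m^*_{1+Z_i},v^*)$ with probability $\pi_1^*+\pi_2^*$, and from $\mathcal N(m_k^*,v^*)$ with probability $\pi_k^*$ for $k\ge3$. This produces the law under $\psi_\beta$. The passage from $Z$ to $Y$ does not involve $\xi$, so it suffices to bound distances between laws of $Z$.

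The null law $\nu$ of $Z$ is a product of Bernoulli laws with mean $z=\gamma/2+(1-\gamma)w\in[\gamma/2,1/2]$. Given $\xi$, the density of $Z$ with respect to $\nu$ is

$$\prod_i\big(1+(\xi_i-w)S_i\big),\qquad S_i=\frac{(1-\gamma)(Z_i-z)}{z(1-z)}.\tag{5.2}$$

Under $\nu$, the $S_i$ are independent and centered, with a common variance $\kappa\le\kappa_0:=4/\gamma$.

### 5.3. Proof of Theorem 3.3

Take first $\beta=0$ and $w=\eta/\sqrt n$. By (5.2), the chi-square divergence from $\nu$ is at most $\mathrm e^{\kappa_0\eta^2}-1$. Lemma 5.1 gives $\mathcal R_\pi\ge c/\sqrt n$ for every design whose first column consists of ones.

For the second term, we exchange the means on whole cells of $h$ rows, and we hide the partition into cells among many others. Let $h$ be the largest positive integer such that

$$h^2(1+\kappa_0)^h\le(R\delta)^{-2},\tag{5.3}$$

or $h=1$ if there is none. Then $c\ln(\mathrm e+1/(R\delta))\le h\le n$ and $h\delta\le1$. Put $w=\eta h\delta^2$, so that $hw\le\eta$.

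*The design.* Let $p'=\lfloor p^{3/4}\rfloor$ and $q=\lfloor p^{1/5}\rfloor$. Since $n^2\le p\le\mathrm e^{n/4}$, Lemma 5.3 applies, $\ln(p'/n)\ge c\Lambda$ and $1+qp'\le p$. Draw independent uniform permutations $\varpi_1,\dots,\varpi_q$ of $\{1,\dots,n\}$ and put $c_s(i)=\lceil\varpi_s(i)/h\rceil$. The map $c_s$ splits the rows into $M=\lceil n/h\rceil$ cells of size at most $h$. The design has $q$ groups of $p'$ columns. In group $s$, row $i$ is row $c_s(i)$ of $W$.

*The prior.* Draw $s$ uniformly and $\zeta_1,\dots,\zeta_M$ i.i.d. Bernoulli$(w)$, and put $\xi_i=\zeta_{c_s(i)}$. Apply Lemma 5.3 to $\zeta$ completed by zeros. This gives $\xi=X\beta$, with $\beta$ supported in group $s$ and

$$\|\beta\|_1\le C\Big(1+\Big(\Lambda^{-1}\sum_l\zeta_l\Big)^{1/2}\Big).$$

We have $\mathbb E\sum_l\zeta_l\le2nw/h=2\eta R^2\Lambda$. By Markov's inequality and (5.1), with prior probability at least $9/10$,

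$$|\psi_\beta|_1\le C(1+\sqrt\eta R)\le R.$$

*The distance to the null law.* Let $P_s$ be the law of $Z$ given $s$ and the permutations. If $h=1$, then $P_s=\nu$. Assume now that $h\ge2$, so that (5.3) holds. By (5.2), the integral $\int(\mathrm dP_s/\mathrm d\nu)^2\mathrm d\nu$ is a product over cells, in which a cell of size $h'$ contributes

$$\sum_{l=0}^{h'}\binom{h'}l\kappa^l\big(\mathbb E(\zeta_1-w)^l\big)^2\le1+w^2(1+\kappa_0)^h.$$

Here we used $|\mathbb E(\zeta_1-w)^l|\le w$ for $l\ge1$. By (5.3), the product is at most $\exp(nw^2(1+\kappa_0)^h)\le\exp(\eta^2\Lambda)$. By Lemma 5.2, we can fix the permutations so that

$$\mathrm{TV}\Big(\frac1q\sum_sP_s,\bar P\Big)\le q^{-1/2}\mathrm e^{\eta^2\Lambda/2}\le\frac14,$$

where $\bar P$ is the average of $P_1$ over all permutations.

It remains to compare $\bar P$ with $\nu$. Both laws are exchangeable, so their distance equals that between the two laws of $\sum_iZ_i$. Use the same set $F$ of fair-coin indices under both. Given $F$, the two sums have the laws of $B+T$ and $B+T'$, where $B\sim\mathrm{Bin}(|F|,1/2)$, $T$ and $T'$ are independent. Here $T$ and $T'$ are the sums $\sum_{i\notin F}\xi_i$ under the two models. They have the same mean, and variances at most $nhw$ and $nw$.

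By unimodality, the distance between the laws of $B$ and $B+1$ is the largest atom of $B$, which is at most $(|F|+1)^{-1/2}$. Since $|F|\sim\mathrm{Bin}(n,\gamma)$, we have $\mathbb E(|F|+1)^{-1}\le1/(n\gamma)$. Therefore

$$\mathrm{TV}(\bar P,\nu)\le\mathbb E\frac{|T-T'|}{\sqrt{|F|+1}}\le\sqrt{\frac{2hw}\gamma}\le\sqrt{\frac{2\eta}\gamma}\le\frac14.$$

Lemma 5.1 gives $\mathcal R_\pi\ge cw$, which is the second term. $\square$

### 5.4. Proof of Theorem 3.4

In both parts, the design has $N\le n$ groups of $q=\lfloor(p-1)/n\rfloor$ random columns, and the prior selects one column in each group, uniformly and independently. Since $p\ge n^4$,

$$Nq^{-1/2}\le2p^{-1/8}.\tag{5.4}$$

#### 5.4.1. The variances

Put $b=\eta\sqrt{\Lambda/n}$, $N=\lfloor R/(2b)\rfloor$ and $\omega=Nb^2\in[\eta\delta/4,\eta\delta/2]$. Note that $N\le n\delta/(2\eta\Lambda)\le n$. Fill the groups with independent random signs, and let $\beta$ give the coefficient $b$ to each selected column.

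Start from the parameter with $\mu_k=m_k^*\iota$, variance $v^*$ and proportions $\pi^*$. Under the prior, add $\beta$ to $\mu_1$. Under the null, add $\omega$ to $v_1$. All these parameters have $\ell_1$-norm at most $KA_\mu+R/2\le R$, and the null belongs to $\Psi$. By (N), a parameter drawn from the prior belongs to $\Psi$ unless $\max_i|x_i^T\beta|>c$. Averaged over the design, this event has probability at most $2n\exp(-c^2/(2\omega))\le2/n$, by Hoeffding's inequality and $\delta\le1/\ln n$.

The data are obtained by one and the same randomization from the vector $X\beta+\mathcal N(0,v^*I_n)$ under the prior, and from $\mathcal N(0,(v^*+\omega)I_n)$ under the null. Replace the $N$ summands of $X\beta$, one at a time, by independent $\mathcal N(0,b^2I_n)$ vectors. Convolution does not increase total variation. So each replacement costs at most the distance between $\mathcal N(0,(v^*+b^2)I_n)$ and $q^{-1}\sum_s\mathcal N(bX_s,v^*I_n)$, where $X_s$ runs over the columns of one group.

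Apply Lemma 5.2 with dominating measure $\mathcal N(0,v^*I_n)$. In expectation, the last mixture is within $q^{-1/2}\mathrm e^{nb^2/(2v^*)}$ of $Q^{\otimes n}$, where $Q=\frac12\mathcal N(b,v^*)+\frac12\mathcal N(-b,v^*)$. With $u=b^2/(v^*+b^2)$, a Gaussian integration gives

$$1+\chi^2\big(Q,\mathcal N(0,v^*+b^2)\big)=\frac{\mathrm e^{-u^2/(1-u^2)}}{\sqrt{1-u^2}}\cosh\frac u{1-u^2}=1+O(u^4).$$

By Pinsker's inequality, $Q^{\otimes n}$ is thus within $C\sqrt n\,b^4$ of $\mathcal N(0,(v^*+b^2)I_n)$. By (5.4), the expected distance between the two laws of the data is at most

$$2p^{-1/8}\mathrm e^{\eta^2\Lambda/(2v^*)}+CN\sqrt n\,b^4\le Cp^{-1/16}+C\delta\Lambda/\sqrt n.$$

This tends to zero uniformly over the stated range. Hence $\mathrm{TV}(Q_0,Q_1)+\rho\le1/2$ for some design, and Lemma 5.1 gives $\mathcal R_v\ge\omega/8$. $\square$

#### 5.4.2. Column normalization

Put $w=\eta\delta$, $N=\lceil\sqrt\eta\,n\delta/\Lambda\rceil\le n$ and $A=\sqrt{n/(4\Lambda)}$. Split the rows into $N$ blocks of size at most $2n/N$, one for each group of columns. A column vanishes outside its block. Inside the block, its entries are $A$ times independent Bernoulli$(w)$ variables.

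The expected number of nonzero entries of such a column is at most $2nw/N\le2\sqrt\eta\Lambda\le\Lambda$. By Chernoff's bound, this number exceeds $4\Lambda$ with probability at most $\mathrm e^{-2\Lambda}$. So $\|x\|_{\mathrm{col},n}=1$ with probability at least $1-1/p$.

Let $\beta$ give the coefficient $1/A$ to each selected column. Then $X\beta\in\{0,1\}^n$ and $\|\beta\|_1=N/A\le2\sqrt\eta R+2$. By (5.1), $\psi_\beta\in\Psi_R$.

On each block, apply Lemma 5.2 to the laws of $Z$ associated with the $q$ columns. Their mean is the null law on that block. By (5.2), their expected squared density with respect to it is at most

$$(1+\kappa_0w)^{2n/N}\le\exp(2\kappa_0\sqrt\eta\Lambda).$$

The blocks are independent, so by (5.4) the expected distance to $\nu$ is at most $2p^{-1/8}\exp(\kappa_0\sqrt\eta\Lambda)\le Cp^{-1/16}$. Some design therefore has $\|x\|_{\mathrm{col},n}=1$ and distance at most $1/2$. Lemma 5.1 gives $\mathcal R_\pi\ge cw$. $\square$

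**Remark 5.4.** The same argument shows the role of (S1). Take $K=2$, a common variance and a design of random signs, with $p$ large and $\Lambda\le n$. Let the means be $\pm mx_{is}$, for a fixed $m>0$ and a uniformly chosen column $s$, and let the proportions be $\frac12\pm\omega$. By Lemma 5.2, the expected distance to the model with $\omega=0$ is at most $p^{-1/2}(1+4\omega^2)^{n/2}$. This is small for $\omega=c\sqrt{\Lambda/n}$. Without (S1), the risk can thus be of order at least $\sqrt{\Lambda/n}$ for a bounded radius, and (3.1) fails.

## 6. Proofs of the lemmas

### 6.1. Proof of Lemma 4.1

For $\theta\in\Theta_{\mathrm{sep}}$, put $\varphi_{l,j}=\partial_m^j\varphi(\cdot\,;m_l,v_l)$ for $l\le K$ and $0\le j\le8$. These functions are linearly independent. Indeed, a nontrivial combination has the form $\sum_lP_l(y)\varphi(y;m_l,v_l)$, with polynomials $P_l$ that are not all zero. Among the nonzero terms, the one with the lexicographically largest pair $(v_l,m_l)$ dominates as $y\to+\infty$.

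Their Gram matrix in $L^2(\mathbb R)$ is therefore invertible, and it is continuous on the compact set $\Theta_{\mathrm{sep}}$. So the dual basis $(\varphi^*_{k,j})$ of their span satisfies $\|\varphi^*_{k,j}\|_\infty\le C$. Put

$$G_{k,j}(m,v)=\int\varphi^*_{k,j}(y)\,\varphi(y;m,v)\,\mathrm dy.$$

The derivatives of $G_{k,j}$ of order at most five are bounded by $C$ on $\mathbb R\times[a_\sigma^2,A_\sigma^2]$. The heat equation $\partial_v\varphi=\frac12\partial_m^2\varphi$ gives, for $a+b\le4$,

$$\partial_m^a\partial_v^bG_{k,j}(m_l,v_l)=2^{-b}\,\mathbf 1\{l=k,\ a+2b=j\}.$$

Now $\int\varphi^*_{k,j}f_{\theta'}=\sum_l\pi'_lG_{k,j}(m'_l,v'_l)$. With $\varrho=|\theta-\theta'|$, Taylor's formula yields, uniformly in $\theta$ and $\theta'$,

$$\begin{aligned}\int\varphi^*_{k,0}f_{\theta'}&=\pi_k'+O(\varrho^5),\\ \int\varphi^*_{k,1}f_{\theta'}&=\pi_k(m_k'-m_k)+O(\varrho^2),\\ \int\varphi^*_{k,2}f_{\theta'}&=\tfrac12\pi_k(v_k'-v_k)+O(\varrho^2).\end{aligned}\tag{6.1}$$

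Take $g_{\theta,k}=\varphi^*_{k,0}$ and $\bar g_{\theta,k}=v_k+2\varphi^*_{k,2}/\pi_k$. Under $f_\theta$, the conditional mean of $g_{\theta,k}$ given the component label $l$ is $\mathbf 1\{l=k\}$. Hence $V_k(\theta)\ge\pi_k(1-\pi_k)\ge a_\pi^2$. $\square$

### 6.2. Proof of Lemma 4.2

Subtract from (6.1) the same identities at $\theta'=\theta$. Since the dual functions are bounded, we get $\varrho\le C\,\mathrm{TV}(f_\theta,f_{\theta'})+C\varrho^2$. After relabelling $\theta'$, this proves the lemma when $\min_\tau|\theta-\theta'^{\,\tau}|\le c$.

The pairs with $\min_\tau|\theta-\theta'^{\,\tau}|\ge c$ form a compact set, on which the total variation distance is continuous. It does not vanish there. Indeed, distinct Gaussian densities are linearly independent and $f_\theta$ has $K$ distinct components, so $f_\theta=f_{\theta'}$ forces $\theta'$ to be a relabelling of $\theta$. The distance is thus bounded below on this set, and the lemma follows since $\Theta$ is bounded. $\square$

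### 6.3. Proof of Lemma 4.3

For arbitrary real means and variances in $[a_\sigma^2,A_\sigma^2]$, we have $\mathrm{TV}(f_\theta,f_{\theta'})\le C|\theta-\theta'|$. We round $(v,\pi)$ to a $ct$-net of the admissible values, which has at most $(C/t)^{2K}\le\exp(C/t^2)$ points. It remains to approximate the means at accuracy $ct$.

Let $R=r/\|x\|_{\mathrm{col},n}$ in case (a) and $R=r/\|x\|_{\max,n}$ in case (b). Since $\|\mu_k\|_1\le R$, the vector $\mu_k$ is the mean of a random vector whose values are $0$ or $\pm R$ times a basis vector. Let $\mu_k'$ be the average of $N$ independent copies of it. The tuple $(\mu_k')_k$ lies in a fixed set of at most $\exp(KN\Lambda)$ elements.

In case (a),

$$\mathbb E\sum_k\sum_i\big(x_i^T(\mu_k'-\mu_k)\big)^2\le Knr^2/N.$$

For $N=\lceil Cr^2/t^2\rceil$, some realization has the required accuracy.

In case (b), the summands of $x_i^T\mu_k'$ are bounded by $r\sqrt{2/\Delta}$ for $i\in I$. By Hoeffding's inequality, the expected number of $i\in I$ with $\max_k|x_i^T(\mu_k'-\mu_k)|>ct$ is at most

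$$2Kn\exp\big(-Nc^2t^2\Delta/(4r^2)\big).$$

This is at most $r^2\Lambda$ for $N=\lceil CH_r/(\Lambda t^2)\rceil$, and again some realization is suitable. $\square$

### 6.4. Proofs of Lemmas 5.1 and 5.2

No estimate is at distance less than $\omega/2$ from both target values. So the probabilities under $Q_0$ and $Q_1$ of a loss of at least $\omega/2$ add up to at least $1-\mathrm{TV}(Q_0,Q_1)$. Parameters outside $\Psi_R$ account for at most $\rho$ of this sum. The supremum over $\Psi_R$ of the probability of such a loss is therefore at least $(1-\mathrm{TV}(Q_0,Q_1)-\rho)/2$. This proves Lemma 5.1.

For Lemma 5.2, put $\ell_s=\mathrm dP_s/\mathrm d\nu$. By the Cauchy–Schwarz inequality and independence,

$$\Big(\mathbb E\int\Big|\frac1q\sum_s(\ell_s-\mathbb E\ell_s)\Big|\,\mathrm d\nu\Big)^2\le\frac1q\int\mathrm{Var}(\ell_1)\,\mathrm d\nu\le\frac1q\,\mathbb E\int\ell_1^2\,\mathrm d\nu.\qquad\square$$
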